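\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nmax}{\overline{N}}
\newcommand{\Nmin}{\underline{N}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp lower bounds for fractional Ornstein-Uhlenbeck processes with periodic mean and a general clock}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The fractional Ornstein-Uhlenbeck processes of the first and second kind with periodic mean differ only in the deterministic clock at which the fractional Brownian motion is run. For $\frac12<H<1$ we determine how accurately the periodic coefficients can be estimated from $n$ periods, in the worst case over all known clocks. The periodic drifts are assumed piecewise monotone, with a bounded number of nodal intervals. When the mean reversion is known, we compute this minimax risk exactly for every $n$. The rate $\sqrt n$ of the second kind extends to all clocks if and only if the span of the periodic functions contains no nonzero nonnegative function. Otherwise the rate $n^{1-H}$ of the first kind cannot be improved for the coefficient vector, and single coefficients can have any power rate in between. The rates are unchanged for unknown mean reversion, on compact parameter sets and with the average noise variance bounded below. The proof rests on a sharp Sobolev inequality for sign-changing functions, whose constant is a minimum over non-crossing partitions.
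\end{abstract}

\noindent\textbf{Keywords:} Fractional Ornstein-Uhlenbeck processes; Minimax risk; Sharp Sobolev inequality; Non-crossing partitions.

\section{Introduction}

Let $B^H$ be a two-sided fractional Brownian motion (fBm) with $\frac12<H<1$. A \emph{clock} is a $C^1$ function $a:[0,\infty)\to\R$ with $a'>0$. Consider the fractional Ornstein-Uhlenbeck process (fOU) with periodic mean
\begin{equation}\label{model}
dX_t=\Big(\sum_{i=1}^p\mu_i\varphi_i(t)-\alpha X_t\Big)dt+dY^a_t,\quad X_0=0,\qquad
Y^a_t=\int_0^t a'(s)^{-H}dB^H_{a(s)} .
\end{equation}
Here $\alpha>0$, and the $\varphi_i$ are bounded, $1$-periodic and orthonormal in $L^2[0,1]$. The path $\{X_t,0\le t\le n\}$ is observed, and $H$, $a$ and the $\varphi_i$ are known. Because of the factor $(a')^{-H}$, we have $E(Y^a_{t+h}-Y^a_t)^2\sim h^{2H}$ as $h\downarrow0$. So the clock changes the memory of the noise and leaves its local size fixed.

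The clock $a(t)=t$ gives the fOU of the first kind. The clock $a(t)=He^{t/H}$ gives the fOU of the second kind, introduced in \cite{KS} and studied statistically in \cite{AM}. Dehling, Franke and Woerner \cite{DFW} proposed a least squares estimator (LSE) of $\theta=(\mu,\alpha)$ for the first clock. Bajja, Es-Sebaiy and Viitasaari \cite{BEV} treated both clocks. They proved that the LSE is strongly consistent, and that its error has a normal limit
\begin{itemize}
\item at rate $n^{1-H}$ for the first kind, if $\frac12<H<\frac34$;
\item at rate $\sqrt n$ for the second kind, if $\frac12<H<1$.
\end{itemize}
For the non-ergodic process of the first kind, Shevchenko and Woerner \cite{SW} later showed that the rate for $\mu_i$ rises to $\sqrt n$ when $\int_0^1\varphi_i=0$. Asymptotic lower bounds are known for the clock $a(t)=t$ and time-homogeneous drifts; see \cite{LNT} for $H>\frac12$ and \cite{CT} for $H<\frac12$.

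We ask how far the two rates of \cite{BEV} can be improved within the family (\ref{model}). Can some clock force a rate slower than $n^{1-H}$? When is $\sqrt n$ available for every clock?

Write $\psi_v=\sum_iv_i\varphi_i$ and $V=\{\psi_v:v\in\R^p\}$. Throughout the paper we assume:
\begin{itemize}
\item[(A)] Every $\psi\in V$ is piecewise monotone on $[0,1]$, with finitely many pieces. There is an $m$ such that, for every $\psi\in V$, one can cut $[0,1]$ into at most $m$ intervals inside each of which $\psi$ is positive, negative or identically zero.
\end{itemize}
Trigonometric polynomials, splines and seasonal indicators satisfy (A). Put
\[
\beta=2-2H,\qquad q=\frac1{1-H},\qquad K=2H\pi^{\frac32-2H}\,\frac{\Gamma(H+\frac12)}{\Gamma(H)},
\]
and let $\|\cdot\|_r$ be the norm of $L^r[0,1]$. For known $\alpha$ and $c\in\R^p\setminus\{0\}$, define
\[
R_n(a,c)=\inf_T\sup_{\mu\in\R^p}E\,(T-c^\top\mu)^2,\qquad R_n(c)=\sup_aR_n(a,c).
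\]
The infimum is over all estimators, and they may use the clock. Theorem \ref{th:exact} gives $R_n(c)$ exactly for every $n$. It has the following consequences.
\begin{itemize}
\item Let $p=1$, let $\varphi=\varphi_1$ change sign at most twice on the circle $\R/\mathbb Z$, and suppose that its positive and negative parts satisfy $\|\varphi_+\|_q\ge\|\varphi_-\|_q$. Then the two rates of \cite{BEV} appear in a single identity:
\[
R_n(1)=\frac{K}{n^{2-2H}\|\varphi_+\|_q^2+n\|\varphi_-\|_q^2},\qquad n\ge1 .
\]
\item If $V$ contains no nonzero nonnegative function, then $R_n(c)\asymp1/n$ for every $c$.
\item In all cases $n^{2-2H}R_n(c)\to K\rho(c)^2$, where
\[
\rho(c)=\max\{|c^\top v|:\ \psi_v\ge0\text{ a.e.},\ \|\psi_v\|_q\le1\}.
\]
If $V$ contains the constants, then $\rho(c)>0$ for every $c$. The rate $n^{1-H}$ is then optimal even for the coefficients of functions with zero integral.
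\item For every $\zeta\in(2-2H,1)$ there is a model with $p=2$ and a coefficient for which $R_n(c)\asymp n^{-\zeta}$.
\item The worst-case risk of the LSE is always of order $n^{2H-2}$. So the LSE misses the optimal rate exactly when $\rho(c)=0$.
\end{itemize}
Theorem \ref{th:unknown} shows that the order of $R_n(c)$ and the limit $K\rho(c)^2$ persist when $\alpha$ is unknown. There $\theta$ lies in a compact set and the average noise variance is bounded below.

The constant $K$ comes from Lieb's sharp Hardy-Littlewood-Sobolev inequality \cite{Lieb}. The non-sharp inequality is a standard tool for fBm \cite{MMV}. Lieb's theorem does not detect sign changes, and our main step is a refinement that does (Proposition \ref{pr:sob}). Its proof uses the planar topology of the nodal domains of the Caffarelli-Silvestre extension \cite{CS}, an idea applied to eigenfunctions in \cite{BK,FL}. Sharpness comes from nesting rescaled near-optimizers, as in the bubbling analysis of critical problems \cite{St}. We have not found this inequality, or the risk formula, in the literature.

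Section 2 treats known $\alpha$ and contains the examples and the comparison with the LSE. Section 3 treats unknown $\alpha$. The Appendix states the analytic results that we quote and proves three auxiliary lemmas.

\section{Minimax risk for fOU with known mean reversion}

Let $\|\cdot\|_{r,n}$ be the norm of $L^r[0,n]$. For $w\in L^{1/H}[0,n]$ and $f\in L^q[0,n]$, define $w_a$ and $f^a$ to be zero outside $a([0,n])$, and
\[
w_a(a(t))=w(t)a'(t)^{-H},\qquad f^a(a(t))=f(t)a'(t)^{H-1}.
\]
The first map preserves $L^{1/H}$ norms and the second preserves $L^q$ norms, on every subinterval. Also $\int w_af^a=\int_0^nwf$. The integral $\int_0^nw\,dY^a$ is by definition the Wiener integral $\int w_a\,dB^H$. Set
\[
|w|_a^2=E\Big(\int_0^nw\,dY^a\Big)^2,\qquad I_n(a,f)=\sup_{|w|_a\le1}\Big(\int_0^nwf\Big)^2 .
\]
Thus $I_n(a,f)\in[0,\infty]$ is the Fisher information for the amplitude of the drift $f$. Let $\dot H$ be the homogeneous Sobolev space of order $H-\frac12$ on $\R$, with the squared norm $\En$ given in (\ref{energy}). As recalled in the Appendix,
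\begin{gather}
|w|_a^2\le K\|w\|_{1/H,n}^2,\qquad \|F\|^2_{L^q(\R)}\le K\En(F),\label{hls}\\
I_n(a,f)=\min\{\En(F):F\in\dot H,\ F=f^a\text{ a.e. on }a([0,n])\},\label{info}
\end{gather}
with $\min\emptyset=\infty$. The constant $K$ in the second inequality of (\ref{hls}) is optimal.

Fix signs $\epsilon_1,\dots,\epsilon_d\in\{-1,1\}$. A partition of $\{1,\dots,d\}$ is \emph{non-crossing} \cite{Kr} if there are no $i<j<k<l$ with $i,k$ in one block and $j,l$ in another. It is \emph{admissible} if, in addition, the sign is constant on each block. For $x\in[0,\infty)^d$ put
\[
\Phi(x)=\min_{\mathcal P\text{ admissible}}\ \sum_{A\in\mathcal P}\Big(\sum_{j\in A}x_j\Big)^\beta .
\]
Note that $\beta=2/q\in(0,1)$.

Let $\psi$ be bounded, $1$-periodic, piecewise monotone and not a.e.\ zero. Cut $[0,1]$ into finitely many open intervals on which $\psi$ is positive, negative or zero, and discard those of the last type. The integer translates in $[0,n]$ of the others are the \emph{nodal intervals} $J_1<\dots<J_d$. Let $\epsilon_j$ be the sign of $\psi$ on $J_j$, and set
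\[
x_j=\int_{J_j}|\psi|^q,\qquad \Phi_n(\psi)=\Phi(x).
\]
Proposition \ref{pr:info} will show that $\Phi_n(\psi)$ does not depend on the cut. Since $x\mapsto x^\beta$ is subadditive,
\begin{equation}\label{trivial}
\Phi_n(\psi)\ge n^\beta\|\psi\|_q^2,\qquad\text{with equality if }\psi\ge0\text{ or }\psi\le0 .
\end{equation}
In particular $\Phi_n(\psi_v)\ge n^\beta|v|^2$.

\begin{theorem}\label{th:exact}
Assume $\frac12<H<1$ and (A), and let $\alpha$ be known. For every $c\ne0$ and every $n\ge1$,
\begin{equation}\label{main}
R_n(c)=K\sup_{v\ne0}\frac{(c^\top v)^2}{\Phi_n(\psi_v)} .
\end{equation}
Moreover, there is a clock $a$, depending on $c$ but not on $n$, such that
\[
\limsup_{n\to\infty}R_n(a,c)/R_n(c)=1 .
\]
\end{theorem}

\begin{proof}
Observing $X$ is equivalent to observing
\[
S_t=X_t+\alpha\int_0^tX_s\,ds=\int_0^t\psi_\mu(s)\,ds+Y^a_t .
\]
Restrict $\mu$ to $\{\tau v:|\tau|\le L\}$. If $I=I_n(a,\psi_v)$ is finite, the Cameron-Martin formula gives a sufficient statistic with law $\mathcal N(\tau,1/I)$. The van Trees inequality \cite{GL}, with prior density $L^{-1}\cos^2(\pi\tau/2L)$, gives for every estimator $T$
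\begin{equation}\label{vt}
\sup_{|\tau|\le L}E(T-\tau c^\top v)^2\ge\frac{(c^\top v)^2}{I_n(a,\psi_v)+\pi^2/L^2}.
\end{equation}
In the other direction, if $\int_0^nw\varphi_i=c_i$ for all $i$, then $\int_0^nw\,dS$ has risk $|w|_a^2$. We let $L\to\infty$ in (\ref{vt}) and apply Lemma \ref{le:dual} with $\kappa=0$. This gives
\begin{equation}\label{fixed}
R_n(a,c)=\sup_{v\ne0}\frac{(c^\top v)^2}{I_n(a,\psi_v)} .
\end{equation}
Formula (\ref{main}) now follows from Proposition \ref{pr:info} below.

The single clock is built in stages. Suppose that it has been defined on $[0,k]$, where it is $C^1$ and piecewise $C^\infty$. The functions $\varphi_i^a$ associated with $[0,k]$ have bounded variation. By fact (F1) of the Appendix, $\Lambda=\max_{|v|=1}\En(\psi_v^a)$ is finite.

Fix $\eta\in(0,1)$. For every $l$, (\ref{main}) and Proposition \ref{pr:info} provide a unit vector $v$ and a $C^\infty$ clock $b$ on $[0,l]$ with $(c^\top v)^2/\En(\psi_v^b)\ge(1-\eta)R_l(c)$. Since $K\En(\psi_v^b)\ge l^\beta$, we have $\Lambda\le\eta^2\En(\psi^b_v)$ when $l$ is large. Increasing affine transformations of $b$ preserve $\En(\psi_v^b)$, so we may append such a copy of $b$ to $a$ in a $C^1$ way. By (\ref{info}) and the triangle inequality, $I_{k+l}(a,\psi_v)\le(1+\eta)^2\En(\psi_v^b)$. As $R_n(c)$ is nonincreasing in $n$,
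\[
R_{k+l}(a,c)\ge(1-\eta)(1+\eta)^{-2}R_{k+l}(c).
\]
Repeating this step with $\eta\to0$ proves the last assertion.
\end{proof}

The analytic core of the theorem is the following inequality.

\begin{proposition}\label{pr:sob}
Assume $\frac12<H<1$ and fix signs $\epsilon_1,\dots,\epsilon_d$.
\begin{itemize}
\item[(i)] Let $F\in\dot H$, let $D_1<\dots<D_d$ be disjoint open intervals, and put $x_j=\int_{D_j}(\epsilon_jF)_+^q$. Then $K\En(F)\ge\Phi(x)$.
\item[(ii)] Let $x\in(0,\infty)^d$ and $\eta>0$. There are adjacent bounded intervals $D_1<\dots<D_d$ and a step function $F$, zero outside their union, such that $\epsilon_jF>0$ on $D_j$, $\int_{D_j}|F|^q=x_j$, and $K\En(F)<\Phi(x)+\eta$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By density, (\ref{hls}) and the continuity of $\Phi$, we may assume $F\in C_c^\infty(\R)$. Let $U$ be the extension of $F$ to the closed upper half-plane and $\mathcal D$ the weighted Dirichlet energy, as in (F2). Thus $\mathcal D(U)=\En(F)$.

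Fix $\delta>0$, and let $O$ range over the connected components of $\{|U|>\delta\}$ in the closed half-plane. These sets are bounded, relatively open and path-connected, and $U$ has constant sign on each. The function $W_O=(|U|-\delta)\one_O$ is continuous and compactly supported. It is locally Lipschitz in the open half-plane, with $|\nabla W_O|=|\nabla U|\one_O$ a.e. Applying (\ref{trace}) to each $W_O$ gives
\begin{equation}\label{nodal}
K\En(F)\ge K\sum_O\mathcal D(W_O)\ge\sum_O\Big(\int_{O\cap\R}(|F|-\delta)^q\Big)^\beta .
\end{equation}

Put $x_j^\delta=\int_{D_j}(\epsilon_jF-\delta)_+^q$. When $x_j^\delta>0$, draw a random point $z_j\in D_j$ with density $(\epsilon_jF-\delta)_+^q/x_j^\delta$. Place $i$ and $j$ in the same block when $z_i$ and $z_j$ lie in the same component. Indices with $x^\delta_j=0$ are singletons.

The sign is constant on each block. The partition is also non-crossing, because two paths in the closed half-plane that join interlaced pairs of boundary points must meet. Hence it is admissible, and Jensen's inequality yields
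\[
\Phi(x^\delta)\le E\sum_O\Big(\sum_jx_j^\delta\one_{\{z_j\in O\}}\Big)^\beta
\le\sum_O\Big(\int_{O\cap\R}(|F|-\delta)^q\Big)^\beta .
\]
Combine this with (\ref{nodal}) and let $\delta\to0$.

(ii) We show that the cost of any admissible partition can be approached, by induction on the number of blocks.

Suppose first that there is one block. Step functions are dense in $\dot H$ by (F1), so some step function $G$ is nearly optimal in (\ref{hls}). By (\ref{energy}), $\En(|G|)\le\En(G)$. Hence $|G|+\delta\one_D$ is also nearly optimal, where $D$ is a bounded interval containing the support of $G$ and $\delta$ is small. Multiply it by a constant to obtain the required sign and total mass. Then cut $D$ into intervals of masses $x_1,\dots,x_d$.

If there are several blocks, a block of smallest diameter consists of consecutive indices. Let $G$ be the function just constructed for this block, rescaled to live on $[0,1]$. Let $F_0$ be the function given by induction for the other indices. Translate $F_0$ so that $0$ is the endpoint at which the missing intervals have to be inserted. Define
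\[
F_\delta(z)=F_0(z)\one_{\{z<0\}}+F_0(z-\delta)\one_{\{z>\delta\}}+\delta^{H-1}G(z/\delta).
\]
This function has exactly the required signs and masses. Translations are continuous in $\dot H$, so the sum of the first two terms tends to $F_0$ as $\delta\to0$. The last term has energy $\En(G)$ and tends to $0$ in $L^1$, hence weakly in $\dot H$. Therefore $\En(F_\delta)\to\En(F_0)+\En(G)$, which completes the induction.
\end{proof}

We now transfer this inequality to clocks.

\begin{proposition}\label{pr:info}
Assume $\frac12<H<1$. Let $\psi$ be bounded, $1$-periodic, piecewise monotone and not a.e.\ zero, with $d$ nodal intervals in $[0,n]$. Then
\begin{equation}\label{least}
\inf_aI_n(a,\psi)=\inf_{a\in C^\infty}\En(\psi^a)=\Phi_n(\psi)/K .
\end{equation}
Moreover, for every clock $a$ and every $f\in L^q[0,n]$,
\begin{equation}\label{stable}
\Phi_n(\psi)^{1/2}\le\big(KI_n(a,f)\big)^{1/2}+d^{H-\frac12}\|\psi-f\|_{q,n}.
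\end{equation}
\end{proposition}

\begin{proof}
Put $y_j=\int_{J_j}(\epsilon_jf)_+^q$. By (\ref{info}) and Proposition \ref{pr:sob}(i) with $D_j=a(J_j)$, we have $\Phi(y)\le KI_n(a,f)$. Take a partition that is optimal for $y$, and write $J_A=\bigcup_{j\in A}J_j$ for its blocks. On $J_j$ we have $|\psi|\le(\epsilon_jf)_++|\psi-f|$, so
\[
\|\psi\|_{L^q(J_A)}\le\Big(\sum_{j\in A}y_j\Big)^{1/q}+\|\psi-f\|_{L^q(J_A)} .
\]
Take the $\ell^2$ norm over the blocks, of which there are at most $d$. Since $\frac12-\frac1q=H-\frac12$, H\"older's inequality gives (\ref{stable}).

The choice $f=\psi$ shows that $\Phi_n(\psi)/K\le I_n(a,\psi)\le\En(\psi^a)$. It remains to find smooth clocks for which $\En(\psi^a)$ is close to $\Phi_n(\psi)/K$.

Take $F$ from Proposition \ref{pr:sob}(ii), with the signs and masses of $\psi$. Translate the pieces $F\one_{D_j}$ slightly, so that $D_j$ and $D_{j+1}$ are separated by a gap exactly when $J_j$ and $J_{j+1}$ are. This changes $\En(F)$ arbitrarily little. Define $b:J_j\to D_j$ by
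\[
\int_{D_j\cap(-\infty,b(t)]}|F|^q=\int_{J_j\cap[0,t]}|\psi|^q .
\]
Extend $b$ continuously to $[0,n]$, with constant positive slope on each remaining interval. Then $b$ is Lipschitz and strictly increasing, and $\psi^b=F$ a.e.

To smooth $b$, put $u=(b')^{1-H}$. There is a finite subdivision of $[0,n]$ on each piece of which either $\psi=0$ and $u$ is constant, or $\psi$ is monotone and $u$ is a positive multiple of $|\psi|$. On each piece $\psi/(u+\delta)$ is monotone and bounded by $\sup|F|$. Let $b_\delta(t)=b(0)+\int_0^t(u+\delta)^q$. For $0<\delta\le1$ the functions $\psi^{b_\delta}$ then have uniformly bounded variation and supports. Their Fourier transforms
\[
\int_0^ne^{-i\xi b_\delta(t)}\psi(t)\,b_\delta'(t)^H\,dt
\]
converge pointwise to $\widehat F(\xi)$ as $\delta\to0$. By (F1), $\En(\psi^{b_\delta})\to\En(F)$.

Finally fix $\delta$, extend $u$ by zero, and replace $u+\delta$ by its mollifications. These are at least $\delta$, are uniformly bounded, have uniformly bounded variation, and converge a.e. The same argument shows that the energies converge, and the corresponding clocks are $C^\infty$ with positive derivative.
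\end{proof}

Next we evaluate $\Phi_n$ by using periodicity. Let $\Nmax(\psi)$ be the larger and $\Nmin(\psi)$ the smaller of $\|\psi_+\|_q$ and $\|\psi_-\|_q$.

\begin{theorem}\label{th:rates}
Assume $\frac12<H<1$ and (A). Let $\psi\in V\setminus\{0\}$ change sign $2k$ times on $\R/\mathbb Z$, zeros being ignored. Then
\begin{equation}\label{two}
n^\beta\Nmax(\psi)^2+n\Nmin(\psi)^2\le\Phi_n(\psi)\le n^\beta\Nmax(\psi)^2+k^{2H-1}n\Nmin(\psi)^2 ,
\end{equation}
and the two bounds coincide if $k\le1$. For known $\alpha$ and every $c\ne0$,
\[
\lim_{n\to\infty}n^{\beta}R_n(c)=K\rho(c)^2\qquad\text{and}\qquad\inf_nnR_n(c)>0 .
\]
Finally, $R_n(c)=O(1/n)$ for every $c$ if and only if $V$ contains no nonzero a.e.\ nonnegative function.
\end{theorem}

\begin{proof}
For $k=0$, (\ref{two}) is contained in (\ref{trivial}). Let $k\ge1$ and suppose, without loss of generality, that $\Nmax(\psi)=\|\psi_+\|_q$.

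For the upper bound, put all positive intervals in one block, and make each maximal run of negative intervals a block. If $J_1$ and $J_d$ are both negative, merge the first and last runs. This partition is admissible. Let $y_1,\dots,y_k$ be the masses of the negative runs on the circle. The cost is $n^\beta\Nmax(\psi)^2+n\sum_iy_i^\beta$, and concavity gives $\sum_iy_i^\beta\le k^{1-\beta}\Nmin(\psi)^2$.

For the lower bound, fix an admissible partition. In $[0,1]$ choose at random one positive and one negative nodal interval, each with probability proportional to its mass. Their translates are $2n$ intervals of alternating sign. Let $\nu_A$ be the number of them in the block $A$. For a block of sign $\pm$ we have $\sum_{j\in A}x_j=\|\psi_\pm\|_q^q\,E\nu_A$. By Jensen's inequality the cost is at least the expectation of
\begin{equation}\label{cost}
\Nmax(\psi)^2\sum_{A\text{ positive}}\nu_A^\beta+\Nmin(\psi)^2\sum_{A\text{ negative}}\nu_A^\beta .
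\end{equation}

Number the chosen intervals $1,\dots,2n$. Suppose that the induced partition has $r$ positive and $r'$ negative blocks. If $i<j$ are successive elements of a block, then $i+1<j$ because signs alternate. Since there are no crossings, $i+1$ is the least element of its own block. There are $2n-r-r'$ such pairs $(i,j)$. They lead to distinct blocks, none of which contains $1$. Hence $2n-r-r'\le r+r'-1$, and so $r'\ge n+1-r$.

If $r$ positive integers have sum $n$, the sum of their $\beta$-th powers is at least
\[
\phi(r)=r-1+(n-r+1)^\beta .
\]
The function $\phi$ is increasing and concave on $[1,n]$, with $\phi(1)=n^\beta$ and $\phi(n)=n$. So (\ref{cost}) is at least $\Nmax(\psi)^2\phi(r)+\Nmin(\psi)^2\phi(n+1-r)$. This concave function of $r$ is smallest at an endpoint, and the smaller endpoint value is at $r=1$. This proves (\ref{two}).

By (\ref{main}) and (\ref{trivial}), $n^\beta R_n(c)\ge K\rho(c)^2$. Conversely, suppose that $\Phi_n(\psi_{v_n})\le n^\beta$. Then $\|\psi_{v_n}\|_q\le1$ and $\Nmin(\psi_{v_n})\le n^{\frac12-H}$. Every limit point $v$ of $(v_n)$ therefore has $\psi_v$ of constant sign, so $|c^\top v|\le\rho(c)$. This proves the limit.

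Taking $v=c$ in (\ref{main}) and using (\ref{two}) gives $\inf_nnR_n(c)>0$. If $V$ contains no nonzero nonnegative function, then $\Nmin(\psi_v)$ is bounded away from zero on the unit sphere, and $R_n(c)=O(1/n)$. If instead $\psi_v\ge0$ for some $v\ne0$, then $\rho(v)>0$ and $R_n(v)\asymp n^{-\beta}$.
\end{proof}

\begin{example}[The cost of an intercept]
For the single function $\varphi(t)=\sqrt2\sin2\pi t$, we obtain $R_n(1)=K\|\varphi_+\|_q^{-2}(n+n^{2-2H})^{-1}$. Now take $\varphi_1=1$, $\varphi_2=\varphi$ and $c=(0,1)^\top$. The same coefficient then has
\[
R_n(c)\sim\frac{K}{2\|1+\sin2\pi t\|_q^2}\,n^{2H-2}.
\]
The slow rate already occurs, for all $n$, under a fixed analytic clock whose speed is arbitrarily close to $1$. Let $\psi=1+\varepsilon\varphi$ with small $\varepsilon>0$, and $a(t)=\int_0^t\psi^q$. The increments of $Y^a$ are invariant in law under integer shifts, and $\psi^a=\one_{[0,a(n)]}$. By (\ref{info}) and (\ref{fixed}),
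\[
R_n(a,c)\ge\frac{\varepsilon^2}{\En(\one_{[0,1]})\|\psi\|_q^2}\,n^{2H-2}.
\]
\end{example}

\begin{example}[All intermediate rates]
Let $\gamma>1$, $\varphi_1(t)=A|\sin\pi t|^\gamma$ with $A$ a normalizing constant, $\varphi_2(t)=\sqrt2\sin2\pi t$, and $c=(0,1)^\top$. On $(0,1)$,
\[
\psi_v(t)=\sin\pi t\,\big(Av_1\sin^{\gamma-1}\pi t+2\sqrt2\,v_2\cos\pi t\big).
\]
For $v\ne0$ this has at most one zero, because $\cos\pi t/\sin^{\gamma-1}\pi t$ is strictly decreasing. If $v_2\ne0$, then $\psi_v'$ is analytic on $(0,1)$ with nonzero limits at both ends, so it has finitely many zeros. Thus (A) holds. By (\ref{main}) and (\ref{two}),
\[
R_n(c)\asymp\sup_{v\ne0}\frac{v_2^2}{n^\beta|v|^2+n\Nmin(\psi_v)^2}.
\]
Every $\psi_v$ with $v_2\ne0$ changes sign, so directions bounded away from $\pm(1,0)$ contribute $O(1/n)$. For $v=(1,\pm\varepsilon)$ with $\varepsilon$ small, $\psi_v$ is negative on an interval of length $\ell\asymp\varepsilon^{1/(\gamma-1)}$. It is $O(\ell^\gamma)$ there, and of exact order $\ell^\gamma$ on the middle third. Hence
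\[
\Nmin(\psi_v)\asymp\ell^{\gamma+1-H}\asymp\varepsilon^{1/\tau},\qquad\tau=\frac{\gamma-1}{\gamma+1-H}.
\]
The order of the supremum is reached when $n\varepsilon^{2/\tau}=n^\beta$, so
\[
R_n(c)\asymp n^{-(2-2H)-\tau(2H-1)} .
\]
As $\gamma$ runs over $(1,\infty)$, $\tau$ runs over all of $(0,1)$.
\end{example}

We end this section with estimators that ignore the clock. Let $w\in L^{1/H}[0,n]$ satisfy $\int_0^nw\varphi_i=c_i$ for all $i$. The estimator $\int_0^nw\,dS$ has worst-case risk $W(w)=\sup_a|w|_a^2$. For known $\alpha$, the LSE of $c^\top\mu$ corresponds to $w=\psi_c/n$.

\begin{proposition}\label{pr:lse}
Assume $\frac12<H<1$ and (A), and let $\alpha$ be known. Every such $w$ satisfies
\[
W(w)\ge Kn^{-\beta}\sup_{v\neq0}\frac{(c^\top v)^2}{(\Nmax(\psi_v)+\Nmin(\psi_v))^2},
\]
and the LSE satisfies $W(\psi_c/n)\le K\|\psi_c\|_{1/H}^2\,n^{-\beta}$.

If $p=1$ and $\varphi=\varphi_1\ge0$, then $w^*=\varphi^{H/(1-H)}/(n\|\varphi\|_q^q)$ satisfies $W(w^*)=R_n(1)$, whereas
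\[
W(\varphi/n)=\|\varphi\|_{1/H}^2\|\varphi\|_q^2\,R_n(1).
\]
The factor on the right exceeds $1$ unless $\varphi$ is a.e.\ a multiple of an indicator.
\end{proposition}

\begin{proof}
Let $\chi\ge0$ be bounded, $1$-periodic and piecewise monotone. For every clock, $(\int_0^nw\chi)^2\le W(w)I_n(a,\chi)$. Hence (\ref{least}) and (\ref{trivial}) give
\begin{equation}\label{chi}
\Big|\int_0^nw\chi\Big|\le\big(W(w)n^\beta/K\big)^{1/2}\|\chi\|_q .
\end{equation}
Apply this to $\chi=(\psi_v)_\pm$ and use $\int_0^nw\psi_v=c^\top v$. This proves the first bound. The second follows from (\ref{hls}).

Now let $p=1$ and $\varphi\ge0$, so that $R_n(1)=Kn^{-\beta}\|\varphi\|_q^{-2}$. Since $\|w^*\|_{1/H,n}=n^{H-1}/\|\varphi\|_q$, (\ref{hls}) and the first bound give $W(w^*)=R_n(1)$. Inequality (\ref{chi}) with $w=\varphi/n$ and $\chi=\varphi^{(1-H)/H}$ shows that the second bound is an equality. The last assertion is the equality case of H\"older's inequality $1=\int_0^1\varphi^2\le\|\varphi\|_{1/H}\|\varphi\|_q$.
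\end{proof}

\section{Minimax risk for fOU with unknown mean reversion}

Fix $L>0$ and $0<\alpha_1<\alpha_2$, and let $\Theta=\{\mu:|\mu|\le L\}\times[\alpha_1,\alpha_2]$. For $\sigma>0$, let $\mathcal A_n(\sigma)$ be the set of clocks with
\[
\frac1n\sum_{k=1}^nE(Y^a_k-Y^a_{k-1})^2\ge\sigma .
\]
The noises of the first and second kind have stationary increments \cite{KS}. So both clocks lie in $\mathcal A_n(\sigma)$ for all $n$ when $\sigma$ is small. Define
\[
R_n^*(c)=\sup_{a\in\mathcal A_n(\sigma)}\ \inf_T\ \sup_{\theta\in\Theta}E(T-c^\top\mu)^2 .
\]
Below, constants $C$ do not depend on $n$, on the clock, or on $\theta\in\Theta$.

\begin{theorem}\label{th:unknown}
Assume $\frac12<H<1$ and (A). There is $\sigma_0>0$, depending only on $H$ and the $\varphi_i$, such that for $0<\sigma\le\sigma_0$, $c\ne0$ and $n\ge1$,
\[
\frac{R_n(c)}{1+K\pi^2L^{-2}n^{-\beta}}\le R_n^*(c)\le CR_n(c).
\]
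Moreover, $n^\beta R_n^*(c)\to K\rho(c)^2$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $|v|=1$. By (\ref{least}) there are clocks with $KI_n(a,\psi_v)$ arbitrarily close to $\Phi_n(\psi_v)$. They belong to $\mathcal A_n(\sigma_0)$ by Proposition \ref{pr:floor} below. The lower bound then follows from (\ref{vt}), (\ref{main}) and $\Phi_n(\psi_v)\ge n^\beta$.

For the upper bound, let $a\in\mathcal A_n(\sigma)$ and take $\check\alpha_n$ from Proposition \ref{pr:alpha} below. For a step function $w$ with $\int_0^nw\varphi_i=c_i$ for all $i$, set
\[
T=\int_0^nw\,dX+\check\alpha_n\int_0^nw(t)X_t\,dt .
\]
Then
\[
T-c^\top\mu=\int_0^nw\,dY^a+(\check\alpha_n-\alpha)\int_0^nw(t)X_t\,dt .
\]
The variable $X_t$ is Gaussian with bounded mean, and its variance is bounded by (\ref{hls}). So the last integral has $L^4(\Omega)$ norm at most $C\|w\|_{1,n}\le Cn^{1-H}\|w\|_{1/H,n}$. It follows that
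\[
\big(E(T-c^\top\mu)^2\big)^{1/2}\le|w|_a+\kappa_n\|w\|_{1/H,n},\qquad\kappa_n=Cn^{\frac12-H}.
\]
By Lemma \ref{le:dual}, the infimum of the right side over $w$ equals $c^\top v$ for some $v$, and there is an $f$ with $I_n(a,f)\le1$ and $\|\psi_v-f\|_{q,n}\le\kappa_n$. We may assume $v\ne0$. By (A) and (\ref{stable}),
\[
\Phi_n(\psi_v)^{1/2}\le K^{1/2}+(mn)^{H-\frac12}\kappa_n\le C .
\]
Hence (\ref{main}) gives $(c^\top v)^2\le CR_n(c)$, which is the upper bound.

For the limit, note that $\|f\|_{q,n}^2\le K$ by (\ref{hls}) and (\ref{info}). Together with (\ref{two}), this shows that $u=n^{1-H}v$ satisfies
\[
\|\psi_u\|_q\le K^{1/2}+\kappa_n,\qquad\Nmin(\psi_u)\le Cn^{\frac12-H}.
\]
Along any sequence of clocks $a_n\in\mathcal A_n(\sigma)$, every limit point $u_\infty$ of these vectors therefore has $|c^\top u_\infty|\le K^{1/2}\rho(c)$. Thus $\limsup n^\beta R_n^*(c)\le K\rho(c)^2$. The lower bound and Theorem \ref{th:rates} give the reverse inequality for the lower limit.
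\end{proof}

\begin{proposition}\label{pr:floor}
Assume $\frac12<H<1$ and (A). There is $\sigma_0>0$, depending only on $H$ and the $\varphi_i$, with the following property. If $|v|=1$ and $KI_n(a,\psi_v)\le2\Phi_n(\psi_v)$, then $a\in\mathcal A_n(\sigma_0)$.
\end{proposition}

\begin{proof}
Let $F$ attain the minimum in (\ref{info}) for $f=\psi_v$. By (\ref{two}) and (A), $\En(F)\le Cn$. Put $D_k=a([k-1,k])$ and $e_k=\En(F\one_{D_k})$. Since $\|F\|_{L^q(D_k)}=\|\psi_v\|_q$, Lemma \ref{le:local} gives $\sum_ke_k\le Cn$.

Let $w=\psi_v\one_{[k-1,k]}$. The kernel (\ref{kernel}) is positive and $\psi_v$ is bounded, so
\[
1=\Big(\int w_aF\one_{D_k}\Big)^2\le e_k|w|_a^2\le Ce_k\,E(Y^a_k-Y^a_{k-1})^2 .
\]
The claim follows from $\sum_ke_k^{-1}\ge n^2/\sum_ke_k$.
\end{proof}

It remains to estimate $\alpha$ at rate $\sqrt n$, uniformly in the clock. We match a second moment after removing the directions of large variance.

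\begin{proposition}\label{pr:alpha}
Assume $\frac12<H<1$ and let $\sigma>0$. For every $a\in\mathcal A_n(\sigma)$ there is an estimator $\check\alpha_n$, computed from $a$ and $X_1,\dots,X_n$, such that $\sup_{\theta\in\Theta}E(\check\alpha_n-\alpha)^4\le Cn^{-2}$.
\end{proposition}

\begin{proof}
It suffices to treat large $n$. For $u\in[\alpha_1,\alpha_2]$, let $Z(u)\in\R^n$ have coordinates
\[
Z_k(u)=\int_0^ke^{-u(k-t)}dY^a_t ,
\]
and let $Z'(u)$ be its derivative in $u$. By periodicity, $X_k=\ell(1-e^{-\alpha k})+Z_k(\alpha)$, where $\ell=\ell(\theta)$ is bounded on $\Theta$. Put
\[
\Sigma=\int_{\alpha_1}^{\alpha_2}\big(\operatorname{Cov}Z(u)+\operatorname{Cov}Z'(u)\big)du .
\]
By (\ref{hls}), $\operatorname{tr}\Sigma\le Cn$. Applying the inequality $\sup h^2\le C\int(h^2+h'^2)$ to $h(u)=x^\top Z(u)$ shows that $\operatorname{Cov}Z(u)\le C\Sigma$ as quadratic forms, for every $u$.

Let $M\ge1$ be a constant to be chosen. Let $\Pi^\perp$ be the orthogonal projection on the span of $(1,\dots,1)^\top$ and of the eigenvectors of $\Sigma$ with eigenvalue above $M$. Put $\Pi=\mathrm{Id}-\Pi^\perp$. Neither projection depends on $\theta$, and
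\begin{equation}\label{proj}
\operatorname{rank}\Pi^\perp\le1+Cn/M,\qquad\operatorname{Cov}(\Pi Z(u))\le CM\,\mathrm{Id}.
\end{equation}

We claim that $g(u)=E|\Pi Z(u)|^2$ decreases at a rate of order $n$. With the positive kernel $r_a$ of (\ref{kernel}), we have for $k\ge2$
\begin{align*}
-\frac d{du}EZ_k(u)^2&=\int_0^k\!\!\int_0^k(2k-s-t)e^{-u(2k-s-t)}r_a(s,t)\,ds\,dt\\
&\ge2e^{-4\alpha_2}E(Y^a_{k-1}-Y^a_{k-2})^2 .
\end{align*}
For $k=1$ the left side is nonnegative. Since $E(Y_n^a-Y^a_{n-1})^2\le K$, summation gives
\[
\frac d{du}E|Z(u)|^2\le-2e^{-4\alpha_2}(\sigma n-K).
\]
Next, $x^\top Z(u)=\int_0^nT_ux\,dY^a$, where $(T_ux)(t)=\sum_{k\ge t}x_ke^{-u(k-t)}$. By Schur's test, $T_u$ and $\partial_uT_u$ have norm at most $C$ from $\R^n$ to $L^2[0,n]$. Apply Lemma \ref{le:rank} to $T_u\Pi^\perp$ and to $(\partial_uT_u)\Pi^\perp$. With (\ref{proj}) this gives
\[
\Big|\frac d{du}E|\Pi^\perp Z(u)|^2\Big|\le E|\Pi^\perp Z(u)|^2+E|\Pi^\perp Z'(u)|^2\le Cn\Big(\frac1n+\frac1M\Big)^\beta .
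\]
We can therefore fix $M$, independently of $n$ and $a$, so that $g'\le-e^{-4\alpha_2}\sigma n$ on $[\alpha_1,\alpha_2]$ for all large $n$.

Let $\mathbf X=(X_1,\dots,X_n)^\top$, and let $\check\alpha_n$ minimize $\big|g(u)-|\Pi\mathbf X|^2\big|$ over $[\alpha_1,\alpha_2]$. Then
\[
|\check\alpha_n-\alpha|\le C|\Delta|/n,\qquad\Delta=|\Pi\mathbf X|^2-g(\alpha).
\]
Since $\Pi$ annihilates constant vectors, $\Pi\mathbf X=\Pi Z(\alpha)+y$ with $y$ deterministic and $|y|\le C$. Write $Q=\operatorname{Cov}(\Pi Z(\alpha))$. By (\ref{proj}),
\[
E\Delta^2=2\operatorname{tr}Q^2+4y^\top Qy+|y|^4\le Cn .
\]
As $\Delta$ is a quadratic polynomial in Gaussian variables, hypercontractivity gives $E\Delta^4\le Cn^2$. This proves the proposition.
\end{proof}

\begin{remark}
Two questions are not settled here. When $\alpha$ is unknown and $\rho(c)=0$, we obtain the order of $R_n^*(c)$ but not its constant. Also, our lower bounds apply a fortiori when the clock is unknown, but our optimal estimators in general use it. For an unknown clock and known $\alpha$, Proposition \ref{pr:lse} gives the exact minimax risk when $p=1$ and $\varphi_1\ge0$. It also shows that unbiased linear estimators never beat the rate $n^{1-H}$. We do not know whether nonlinear estimators can beat it when $\rho(c)=0$.
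\end{remark}

\section{Appendix}

Write $\widehat g(\xi)=\int e^{-i\xi x}g(x)dx$ and $c_H=\Gamma(2H+1)\sin\pi H$. Wiener integrals with respect to fBm satisfy
\[
E\Big(\int g\,dB^H\Big)^2=H(2H-1)\iint g(x)g(y)|x-y|^{2H-2}dx\,dy=\frac{c_H}{2\pi}\int|\widehat g(\xi)|^2|\xi|^{1-2H}d\xi .
\]
In particular $|w|_a^2=\iint w(s)w(t)r_a(s,t)\,ds\,dt$, where
\begin{equation}\label{kernel}
r_a(s,t)=H(2H-1)\big(a'(s)a'(t)\big)^{1-H}|a(s)-a(t)|^{2H-2}>0 .
\end{equation}
The space $\dot H$ is the completion of $C_c^\infty(\R)$ for
\begin{equation}\label{energy}
\En(F)=\frac1{2\pi c_H}\int|\widehat F(\xi)|^2|\xi|^{2H-1}d\xi=c_H'\iint\frac{(F(x)-F(y))^2}{|x-y|^{2H}}dx\,dy ,
\end{equation}
where $c_H'>0$ depends only on $H$. The energy and the $L^q$ norm are both invariant under translations and under $F\mapsto\delta^{H-1}F(\cdot/\delta)$. By Plancherel's identity, $\dot H$ is the dual of the space of Wiener integrands, and
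\[
|w|_a=\sup\Big\{\int w_aF:\ \En(F)\le1\Big\}.
\]
Since $w\mapsto w_a$ maps onto $L^{1/H}(a([0,n]))$, the Hahn-Banach theorem gives (\ref{info}).

Lieb's theorem \cite{Lieb} states that
\[
\iint g(x)g(y)|x-y|^{2H-2}dx\,dy\le\pi^{\frac32-2H}\frac{\Gamma(H-\frac12)}{\Gamma(H)}\|g\|_{L^{1/H}(\R)}^2 ,
\]
and that this constant is optimal. This inequality and its dual form are (\ref{hls}). We also use three standard facts.

\medskip
\noindent\textbf{(F1)} A compactly supported function of bounded variation has $\widehat F(\xi)=O((1+|\xi|)^{-1})$, so it belongs to $\dot H$. Suppose that the $F_k$ have uniformly bounded variation and supports, and that $\widehat F_k\to\widehat F$ pointwise. Then $\En(F_k-F)\to0$ by dominated convergence. In particular, step functions are dense in $\dot H$.

\medskip
\noindent\textbf{(F2)} (\cite{CS}; \cite[Section 3]{FL}.) For $F\in C_c^\infty(\R)$, let $U(\cdot,y)$ be the convolution of $F$ with the probability density proportional to $y^{2H-1}(x^2+y^2)^{-H}$. Then $U$ is smooth for $y>0$, is continuous up to the boundary with $U(\cdot,0)=F$, and vanishes at infinity. There is $c''_H>0$ such that
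\[
\mathcal D(W)=c_H''\iint_{y>0}y^\beta|\nabla W|^2dx\,dy
\]
satisfies $\mathcal D(U)=\En(F)$, and $\mathcal D(W)\ge\En(W(\cdot,0))$ for every compactly supported Lipschitz $W$ on the closed half-plane. Together with (\ref{hls}) this gives
\begin{equation}\label{trace}
\|W(\cdot,0)\|_{L^q(\R)}^2\le K\mathcal D(W).
\end{equation}
Inequality (\ref{trace}) extends to continuous compactly supported $W$ that are only locally Lipschitz for $y>0$. Indeed, apply it to $W(x,y+\varepsilon)$, whose energy is at most $\mathcal D(W)$ because $\beta>0$, and let $\varepsilon\to0$.

\medskip
\noindent\textbf{(F3)} (\cite[Chapter 1, Theorem 11.4]{LM}.) For $0<s<\frac12$, extension by zero is bounded from $H^s(0,1)$ to $H^s(\R)$.

\medskip
The first lemma is a form of the classical duality between linear estimators and hardest one-dimensional subproblems; compare \cite{Do}.

\begin{lemma}\label{le:dual}
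Let $\kappa\ge0$. Let $r(c)$ be the infimum of $|w|_a+\kappa\|w\|_{1/H,n}$ over step functions $w$ with $\int_0^nw\varphi_i=c_i$ for all $i$. Then there are $v\in\R^p$ and $f\in L^q[0,n]$ such that
\[
c^\top v=r(c),\qquad I_n(a,f)\le1,\qquad\|\psi_v-f\|_{q,n}\le\kappa .
\]
\end{lemma}

\begin{proof}
The $\varphi_i$ are linearly independent, so $r$ is a finite seminorm on $\R^p$. Choose $v$ with $v^\top c=r(c)$ and $v^\top c'\le r(c')$ for all $c'$. Then
\[
\int_0^nw\psi_v\le|w|_a+\kappa\|w\|_{1/H,n}
\]
for all step functions, and by density for all $w\in L^{1/H}[0,n]$. Regard the left side as a functional on the diagonal of $L^{1/H}\times L^{1/H}$. By the Hahn-Banach theorem, it is the sum of a functional dominated by $|w|_a$ and one dominated by $\kappa\|w\|_{1/H,n}$. By (\ref{hls}) the first is represented by some $f\in L^q[0,n]$. The second is then represented by $\psi_v-f$.
\end{proof}

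\begin{lemma}\label{le:local}
Let $F\in\dot H$, and let the $D_k$ be bounded intervals with disjoint interiors. Let $\bar F_k$ be the average of $F$ on $D_k$, and put $F_k=(F-\bar F_k)\one_{D_k}$. Then, with $C$ depending only on $H$,
\[
\sum_k\En(F_k)\le C\En(F),\qquad\sum_k\En(F\one_{D_k})\le C\En(F)+C\sum_k\|F\|_{L^q(D_k)}^2 .
\]
\end{lemma}

\begin{proof}
Let $G_k$ be the double integral in (\ref{energy}) restricted to $D_k\times D_k$. If $D_k=(0,1)$, then $\|F_k\|_{L^2}^2\le G_k$, and (F3) gives $\En(F_k)\le CG_k$. Both sides of the last inequality scale in the same way, so it holds for every interval. Summing over $k$ gives the first claim. The second follows because, by H\"older's inequality,
\[
\En(\bar F_k\one_{D_k})=\En(\one_{[0,1]})\bar F_k^2|D_k|^{2/q}\le C\|F\|^2_{L^q(D_k)} .\qedhere
\]
\end{proof}

The last lemma uses piecewise constant approximation in the manner of Birman and Solomyak \cite{BS}.

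\begin{lemma}\label{le:rank}
Let $T:\R^n\to L^2[0,n]$ be linear of rank at most $r$, and let $(\mathbf e_i)$ be the standard basis of $\R^n$. For every clock,
\[
\sum_{i=1}^n|T\mathbf e_i|_a^2\le C\|T\|^2\,n\,(r/n)^\beta ,
\]
with $C$ depending only on $H$.
\end{lemma}

\begin{proof}
Cut $[0,n]$ into $j$ equal intervals $J_k$, and put $D_k=a(J_k)$. Let $w\in L^2[0,n]$ satisfy the $j$ linear conditions $\int_{D_k}w_a=0$. If $\En(F)\le1$, then (\ref{hls}), H\"older's inequality and Lemma \ref{le:local} give
\[
\int w_aF=\sum_k\int w_aF_k\le\sum_k\|w\|_{L^{1/H}(J_k)}\big(K\En(F_k)\big)^{1/2}\le C(n/j)^{H-\frac12}\|w\|_{2,n}.
\]
Without any conditions, (\ref{hls}) gives $|w|_a^2\le Kn^{2H-1}\|w\|_{2,n}^2$. By the min-max principle, the operator $\mathcal C$ of the form $|w|_a^2$ on $L^2[0,n]$ is compact, with ordered eigenvalues $\lambda_j\le C(n/j)^{2H-1}$. Therefore
\[
\sum_i|T\mathbf e_i|_a^2=\operatorname{tr}(\mathcal CTT^*)\le\|T\|^2\sum_{j\le r}\lambda_j\le C\|T\|^2n^{2H-1}r^{2-2H}.\qedhere
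\]
\end{proof}

\end{document}
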